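# A SHORT PROOF OF THE VECTORIZATION THEOREM IN NONCONVEX SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn's vectorization theorem replaces a set optimization problem with the set less order relation by a vector optimization problem with the same minimal solutions. It assumes a pointed, algebraically closed, convex order cone with nonempty algebraic interior, common strict lower and upper bounds for the sets, and the solvability of certain approximation problems. We give a short direct proof under the same assumptions. The main step is to write the optimal value of an approximation problem as a gauge.

**Keywords.** Approximation; Gauge; Set less order relation; Set optimization; Vectorization.

## 1. Introduction

To vectorize a set optimization problem is to find a vector-valued objective whose minimal solutions describe those of the given set-valued objective. Methods of vector optimization can then be applied to the set problem.

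The technique goes back to Küçük et al. [1], who worked with total order cones. For the set less order relation of Young [2], Jahn [3] vectorized convex problems by means of linear functionals, and Karaman et al. [4] treated nonconvex problems with a Gerstewitz-type function. In [5], Jahn encoded a possibly nonconvex set by its distances from a strict lower bound and a strict upper bound, measured in a family of parametric norms. The central result of that paper, [5, Thm. 3.1], says that this encoding preserves minimal solutions if the associated approximation problems are solvable.

The only earlier proof of this theorem known to us is the one in [5]. It first shows by two contradiction arguments that the distances do not change when the cone is added or subtracted. It then proves four implications by contraposition, two for each inclusion in the order relation. The present proof rests on the single formula
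$$\inf_{a\in A}\|a\|_p=\inf\{t>0\mid tp\in A+C\}$$
for nonempty subsets $A$ of the order cone $C$. Invariance under addition of the cone and monotonicity can be read off from the right-hand side. The converse of monotonicity follows from one substitution, and a reflection handles the second inclusion. No result of [5] is used.

The ingredients have precedents. The substitution is Jahn's own choice of parameter in [5, Prop. 3.1], and the reflection is standard (see [4]). Describing monotone sets by positively homogeneous functions is a classical idea (see Rubinov and Glover [6]). For the natural order in $\mathbb R^m$, Tu et al. [7, Thm. 3.1 and Lemma 3.1] give a closely related radial description of Pareto fronts. Crespi et al. [8, Example 2.15] use the same exchange of infima, followed by evaluation at the point being tested, for a different family of functionals with a fixed direction and a moving reference point. Our contribution is the shorter proof obtained by applying this viewpoint to Jahn's norms.

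Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4, which the proof does not need, discusses solvability and smaller parameter sets. The optimality conditions in [5, Section 4] are not reproved here. Example 4.2 shows that they can fail for a given truncation of the parameter set.

## 2. Preliminaries

Let $Y$ be a real linear space. The *algebraic interior* $\operatorname{core}A$ of a set $A\subset Y$ consists of those $a\in A$ for which, given any $y\in Y$, one has $a+\lambda y\in A$ for all sufficiently small $\lambda>0$. A set is *algebraically closed* if it meets each straight line in a closed subset of that line. Sums and differences of sets are taken elementwise, and we write $y+A$ for $\{y\}+A$.

**Assumption 2.1.** $Y$ is a real linear space, and $C\subset Y$ is an algebraically closed convex cone with $C\cap(-C)=\{0_Y\}$ and $\operatorname{core}C\neq\emptyset$.

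In particular, $C+C=C$. For $p\in\operatorname{core}C$, put $[-p,p]:=(-p+C)\cap(p-C)$ and
$$\|y\|_p:=\inf\{t>0\mid \tfrac1t y\in[-p,p]\}\quad\text{for all } y\in Y. \tag{2.1}$$
This is a norm (see [9, Lemma 1.45]). We use only the definition (2.1) and its evident consequence $\|-y\|_p=\|y\|_p$.

## 3. Vectorization Theorem

We begin with the comparison of sets. For a nonempty set $D\subset C$, define
$$d_D(p):=\inf_{y\in D}\|y\|_p\quad\text{for all } p\in\operatorname{core}C.$$
Inequalities between such functions are meant pointwise.

**Lemma 3.1.** *Let Assumption 2.1 hold, and let $A,B\subset\operatorname{core}C$ be nonempty. Suppose that $\min_{y\in A+C}\|y\|_p$ is solvable for every $p\in\operatorname{core}C$. Then*
$$B\subset A+C\iff d_A\le d_B.$$

*Proof.* For $y\in C$, $p\in\operatorname{core}C$ and $t>0$, the condition $\frac1t y\in-p+C$ holds automatically. So $\frac1t y\in[-p,p]$ just means $tp\in y+C$, and every nonempty $D\subset C$ satisfies
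$$d_D(p)=\inf_{y\in D}\,\inf\{t>0\mid tp\in y+C\}=\inf\{t>0\mid tp\in D+C\}. \tag{3.1}$$

If $B\subset A+C$, then $B+C\subset A+C$, and (3.1) gives $d_A\le d_B$.

Conversely, let $d_A\le d_B$ and $b\in B$. Formula (3.1) with $p=b$ gives
$$d_{A+C}(b)=d_A(b)\le d_B(b)\le 1 .$$
The infimum on the left is attained, so $\|y\|_b\le1$ for some $y\in A+C$. Since $b\in C$, it follows that $tb-y\in C$ for all $t>1$. By algebraic closedness this also holds for $t=1$. Hence $b\in y+C\subset A+C$. □

Next, we state the two optimization problems of [5].

**Assumption 3.1.** In addition to Assumption 2.1, $S$ is a nonempty set, $F:S\rightrightarrows Y$ has nonempty values, and $\hat y_l,\hat y_u\in Y$ satisfy
$$F(x)\subset(\hat y_l+\operatorname{core}C)\cap(\hat y_u-\operatorname{core}C)\quad\text{for all }x\in S.$$

**Definition 3.1.** For nonempty sets $A,B\subset Y$, the *set less* order relation is given by
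$$A\preccurlyeq_s B\quad:\Longleftrightarrow\quad B\subset A+C\ \text{ and }\ A\subset B-C .$$
The function $v(A):\operatorname{core}C\to\mathbb R^2$ is given by
$$v(A)(p):=\Big(\inf_{a\in A}\|a-\hat y_l\|_p,\ -\inf_{a\in A}\|a-\hat y_u\|_p\Big).$$
The pointwise and componentwise order of such functions is denoted by $\preccurlyeq$.

Consider the set optimization problem
$$\min_{x\in S}F(x) \tag{3.2}$$
and the vector optimization problem
$$\min_{x\in S}v(F(x)). \tag{3.3}$$
A point $\bar x\in S$ is a *minimal* solution of (3.2) if, for all $x\in S$, $F(x)\preccurlyeq_sF(\bar x)$ implies $F(\bar x)\preccurlyeq_sF(x)$. Minimal solutions of (3.3) are defined in the same way with $v\circ F$ and $\preccurlyeq$. As $\preccurlyeq$ is antisymmetric, this is the usual notion of vector optimization.

**Theorem 3.1** (Jahn [5, Thm. 3.1]). *Let Assumption 3.1 hold, and suppose that*
$$\min_{y\in F(x)+C}\|y-\hat y_l\|_p\qquad\text{and}\qquad\min_{y\in F(x)-C}\|y-\hat y_u\|_p$$
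*are solvable for all $x\in S$ and all $p\in\operatorname{core}C$. Then problems (3.2) and (3.3) have the same minimal solutions.*

*Proof.* The sets $L_x:=F(x)-\hat y_l$ and $U_x:=\hat y_u-F(x)$ lie in $\operatorname{core}C$, and $v(F(x))=(d_{L_x},-d_{U_x})$. By hypothesis, each $\|\cdot\|_p$ attains its minimum on $L_x+C$ and on $U_x+C$. For $x,z\in S$, Lemma 3.1 therefore gives
$$\begin{aligned}
F(x)\preccurlyeq_sF(z)&\iff L_z\subset L_x+C\ \text{ and }\ U_x\subset U_z+C\\
&\iff d_{L_x}\le d_{L_z}\ \text{ and }\ d_{U_z}\le d_{U_x}\\
&\iff v(F(x))\preccurlyeq v(F(z)).
\end{aligned}$$
The two problems induce the same preorder on $S$, so they have the same minimal solutions. □

**Remark 3.1.** In [5, Thm. 3.1], the second approximation problem is printed with "max". This is a misprint: the underlying result [5, Prop. 3.2] has "min". Moreover, for $Y\ne\{0_Y\}$ the set $F(x)-C$ contains a half-line, so the maximum never exists and the literal statement would be vacuous.

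## 4. Solvability and Parameter Sets

The solvability hypothesis cannot simply be deleted from Theorem 3.1.

**Example 4.1.** Take $Y=\mathbb R$, $C=\mathbb R_+$, $\hat y_l=0$, $\hat y_u=3$ and $S=\{0,1\}$, with $F(0)=(1,2]$ and $F(1)=[1,2]$. Then $v(F(x))(p)=(1/p,-1/p)$ for both values of $x$, so $0$ is a minimal solution of (3.3). It is not a minimal solution of (3.2), because $F(1)\preccurlyeq_sF(0)$ holds and $F(0)\preccurlyeq_sF(1)$ does not.

The proof also shows which parameters suffice. The following statement refines the reduction to a base of the cone in [5, Remark 3.2].

**Corollary 4.1.** *Let the hypotheses of Theorem 3.1 hold. Let $P\subset\operatorname{core}C$ contain positive multiples of $y-\hat y_l$ and of $\hat y_u-y$ for all $x\in S$ and $y\in F(x)$. Then the theorem remains true when the functions $v(F(x))$ are restricted to $P$.*

*Proof.* The converse implication in Lemma 3.1 uses $d_A(p)\le d_B(p)$ only for $p\in B$, and in the theorem $B$ is one of the sets $L_z$, $U_x$. By (3.1), $d_D(\lambda p)=d_D(p)/\lambda$ for $\lambda>0$. So each such $p$ may be replaced by a positive multiple. □

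Some condition on $P$ is needed. For $C=\mathbb R^m_+$, the optimality conditions in [5, Thms. 4.1 and 4.2] are stated with an arbitrary nonempty parameter set of the form
$$P^\varepsilon:=\Big\{p\in\mathbb R^m\ \Big|\ p_i\ge\varepsilon\text{ for all }i,\ \ \sum_{i=1}^m p_i=1\Big\},\qquad\varepsilon>0.$$
Restriction to such a set can destroy minimality.

**Example 4.2.** Take $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $\hat y_u=-\hat y_l=(11,2)$ and
$$S=\{x\in\mathbb R^2\mid x_1^2-1\le0,\ x_2=0\},\qquad F(x)=\{(x_1,-x_1)\}.$$
Distinct values of $F$ are incomparable, so $\bar x=(0,0)$ is a minimal solution of (3.2). Here $\|y\|_p=\max\{|y_1|/p_1,|y_2|/p_2\}$. For $p\in P^{1/4}$ and $x\in S$ we have
$$\frac{p_1}{p_2}\le3<\frac{11\pm x_1}{2\mp x_1},$$
and hence
$$v(F(x))(p)=\Big(\frac{x_1+11}{p_1},\ \frac{x_1-11}{p_1}\Big).$$
Thus $\bar x$ is not minimal for the restricted vector problem.

In the feasible direction $(-1,0)$, both components have the derivative $-1/p_1<0$ for every $p\in P^{1/4}$. This violates the conclusion of [5, Thm. 4.2], which asks for one of these derivatives to be nonnegative at some $p\in P^{1/4}$.

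For [5, Thm. 4.1], describe $F(x)$ by the equations $y_1-x_1=0$ and $y_2+x_1=0$. The solutions of the subproblems are then affine in $x$, and their multipliers do not depend on $x$. The first coordinate of the asserted multiplier rule reads
$$\int_{P^{1/4}}\frac{d\mu_1}{p_1}+\int_{P^{1/4}}\frac{d\mu_2}{p_1}=0$$
with nonnegative measures $\mu_1,\mu_2$ that are not both zero, which is impossible. (With the signs as printed in [5, (4.3)], the second integrand is $1/p_2$, and the contradiction is the same.)

## Conclusion

For a nonempty subset $A$ of the order cone, the distance of $A$ from the origin, viewed as a function of the norm parameter, is a gauge of $A+C$. If the approximation problems are solvable, this gauge detects which points of $\operatorname{core}C$ belong to $A+C$. Applying this fact once from the lower bound and once from the upper bound proves Jahn's vectorization theorem under its original assumptions.
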